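# Sharp recovery thresholds for non-negative least squares with i.i.d. designs of positive mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-negative least squares (NNLS) can recover sparse vectors without a penalty when the entries of the design have a positive mean. We ask which properties of their distribution decide how many observations this takes. Let the entries be i.i.d. from a fixed sub-Gaussian distribution on $\mathbb{R}_+$ with variance $v>0$, and let the noise be Gaussian with variance $\sigma^2$. Suppose that $s$ of the $p$ coefficients equal $b$ and the others vanish, where $\log p\le s\le p^{1-c}$. We show that support recovery by thresholding has a sharp transition at

$$n=2s\log(p/s)+\frac{2\sigma^2(\sqrt{\log p}+\sqrt{\log s})^2}{v\,b^2}.$$

Neither the mean nor the shape of the distribution enters. A threshold computed from the residual attains this boundary without knowledge of $s$, $b$ or $\sigma$. When the second term dominates, no method does better to first order. We also determine the separating hyperplane constant of Slawski and Hein asymptotically, and quantify the cost of a vanishing mean.

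## 1 Introduction

Suppose that we observe

$$y=X\beta^*+\varepsilon,\tag{1}$$

where $X\in\mathbb{R}^{n\times p}$, and $\beta^*\succeq0$ has support $S$ of size $s\ge1$ and smallest non-zero entry $\beta_{\min}$. An NNLS solution $\widehat\beta$ is any minimizer of

$$\min_{\beta\succeq0}\|y-X\beta\|_2^2,\tag{2}$$

and thresholding it at level $t$ gives $\widehat S(t)=\{j:\widehat\beta_j>t\}$. We say that $\widehat\beta$ *separates* if $\min_{j\in S}\widehat\beta_j>\max_{j\notin S}\widehat\beta_j$, that is, if some threshold returns $S$.

Slawski and Hein [1] showed that the design itself can take over the role of a penalty in (2). Their random examples form the class $\mathrm{Ens}_+$ of matrices with i.i.d. non-negative sub-Gaussian entries. For this class they bound a separation constant when $n\ge Cs^2\log p$, while their simulations succeed with far fewer observations. Later work [2, 3, 4, 5] gives $\ell_1$-, $\ell_2$- and prediction bounds, with unspecified constants, for $n$ as small as a multiple of $s\log(p/s)$. The sup-norm bound in [2, Theorem 3] loses a power of $s$, as does any bound deduced from the $\ell_2$-error. Exact constants are available for Gaussian designs, both for noiseless recovery [6, 7] and for the $\ell_2$-error and other averaged quantities [8, 9, 10]. The universality theorems [11, 12] extend noiseless transitions to other entries when $n$ is proportional to $p$. These results do not locate the extreme coordinates of an NNLS solution, and it is the extremes that decide support recovery.

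The members of $\mathrm{Ens}_+$ can be discrete, skewed or nearly constant, and their self-regularization comes entirely from the mean. It is therefore natural to ask which member suits NNLS best, and how much a larger mean helps. We answer this for $\log p\le s\le p^{1-c}$ and Gaussian noise. To first order only the variance matters. The mean becomes visible only when it tends to zero, and it then acts like additional non-zero coefficients.

**Outline.** Section 2 determines the separating hyperplane constant and bounds the prediction error. Section 3 contains the main result on support recovery, a lower bound for arbitrary methods, and two examples. Section 4 lists what remains open.

**Notation.** $X_j$ is the $j$-th column of $X$, and $X_J$ collects the columns in $J$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for a vector of ones, and $\ell=\sqrt{\log p}$. Limits refer to $p\to\infty$, and 'w.h.p.' means with probability tending to one. Remainders $o_P$ and $O_P$ are uniform over the indices $j$, vectors $h$ and minimizers that occur with them. Constants $c,C$ do not depend on $n,p,s$.

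**Assumptions.** Throughout,

$$X=\sqrt\rho\,\mathbf 1\mathbf 1^\top+\sqrt{1-\rho}\,W,\tag{3}$$

where $W$ has i.i.d. entries from a fixed sub-Gaussian law with mean zero and variance one. The correlation $\rho\in(0,1)$ may depend on $p$. Every non-degenerate member of $\mathrm{Ens}_+$, scaled to unit second moment, has this form with $\rho$ fixed. The target $\beta^*$ is non-random, and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$. We put

$$k=s+\frac{1-\rho}{\rho},\qquad \lambda=\sqrt{2\log(p/k)},\qquad d=k\lambda^2,\tag{4}$$

and assume $\log p\le k\le p^{1-c_0}$ for a fixed $c_0>0$. Thus $\lambda\asymp\ell$. For fixed $\rho$ we have $d\sim2s\log(p/s)$. The margin $\theta\in(0,1)$ is fixed.

## 2 Separation and prediction error

**Definition 1** ([1]). *Let $T=\{h\in\mathbb{R}^p:h_{S^c}\succeq0\}$. The separating hyperplane constant is*

$$\widehat\tau(S)=\min\{\|Xh\|/\sqrt n:\ h\in T,\ \|h_{S^c}\|_1=1\}.$$

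**Theorem 1.** *We have*

$$\widehat\tau(S)=\sqrt{\frac{1-\rho}{k}}\,\Big\{\big(1-\sqrt{d/n}\big)_++o_P(1)\Big\}.$$

*If $n\le(1-\theta)d$, then $\widehat\tau(S)=0$ w.h.p.*

**Theorem 2.** *Whatever the sizes of the coefficients on $S$, every NNLS solution satisfies*

$$\frac1n\|X\widehat\beta-X\beta^*\|^2\le(1+o_P(1))\,\frac{\sigma^2d}{n}.$$

**Remark.** Theorem 1 replaces the requirement $n\ge Cs^2\log p$ of [1, Theorem 3] by the exact transition $n\sim d$. For $\mathrm{Ens}_+$, the bound of Theorem 2 is $2\sigma^2s\log(p/s)/n$, with the same constant that the sorted $\ell_1$-penalty attains for orthogonal designs [13].

**Reduction.** In all proofs we rescale so that $\sigma=1$ and $X=W+\mu\mathbf 1\mathbf 1^\top$, where $\mu^2=\rho/(1-\rho)$. Then $k=s+\mu^{-2}$. Passing to subsequences, we may assume that $\delta:=d/n$ has a limit $\delta_0\in[0,\infty]$. The mean is removed with the help of

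$$a=\frac1k\big(W_S\mathbf 1-\mu^{-1}\mathbf 1\big),\qquad\text{which satisfies}\qquad X_j-\frac1kX_S\mathbf 1=W_j-a\quad\text{for all }j.\tag{5}$$

Hence each $u\in\operatorname{conv}\{W_j\}_{j\notin S}$ gives rise to an $h\in T$ with

$$h_S=-\mathbf 1/k,\qquad\|h_{S^c}\|_1=1,\qquad Xh=u-a.\tag{6}$$

The entries of $\sqrt k\,a$ are i.i.d. with second moment one and bounded sub-Gaussian norm. Put $e=\varepsilon/\sqrt n$ and $f=\sqrt{k/n}\,a$. If $n\ge cd$, then

$$\|e\|,\|f\|=1+o_P(1),\qquad\langle e,f\rangle=O_P(n^{-1/2}),\qquad\|e\|_\infty+\|f\|_\infty=O_P\Big(\sqrt{\tfrac{\log n}{n}}\Big)=o_P(1/\ell).\tag{7}$$

The last equality uses $n\ge ck\ell^2$ and $\ell^2\le k$.

We need four lemmas. The first two show that the columns of $W$ look Gaussian in directions without large entries. They use exponential tilting in the manner of [14]; inclusions of the type in Lemma 2(ii), with unspecified constants, appear in [15].

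**Lemma 1.** *Let $z$ be a column of $W$, and let $u\in\mathbb{R}^n$ have $\|u\|_\infty\le c$. Put $I(u)=\frac12(1+C\|u\|_\infty)\|u\|^2$. Then $\mathbf Ee^{\langle u,z\rangle}\le e^{I(u)}$, and for every $w\ne0$,*

$$\mathbf P(\langle w,z-u\rangle>0)\ge c\,e^{-I(u)-C\|u\|}.$$

*Proof.* The cumulant generating function of an entry is $\psi(t)=t^2/2+O(|t|^3)$ near zero. This gives the first claim.

Choose $t_i=u_i(1+O(|u_i|))$ with $\psi'(t_i)=u_i$. Define $\mathbf Q$ by $\log(d\mathbf Q/d\mathbf P)=L=\sum_i(t_iz_i-\psi(t_i))$. Under $\mathbf Q$, the $z_i-u_i$ are independent and centred, with variances in $[1/2,2]$ and bounded fourth moments. So $Y=\langle w,z-u\rangle$ is centred and $\mathbf E_{\mathbf Q}Y^4\le C(\mathbf E_{\mathbf Q}Y^2)^2$. By Hölder's inequality, $\mathbf Q(Y>0)\ge c_1>0$.

Moreover, $\mathbf E_{\mathbf Q}L\le I(u)$ and $\operatorname{Var}_{\mathbf Q}L\le C\|u\|^2$. By Chebyshev's inequality, the event $\{Y>0,\ L\le I(u)+C'\|u\|\}$ has $\mathbf Q$-probability at least $c_1/2$. Changing back to $\mathbf P$ proves the claim. $\square$

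**Lemma 2.** *(i) Let $w$ be a unit vector independent of $W_J$, with $\|w\|_\infty=o_P(1/\ell)$. For $j\in J$ and either sign, uniformly in $0\le x\le C\ell$,*

$$\mathbf P(\pm\langle W_j,w\rangle>x\mid w)=\exp\{-x^2/2+o_P(\ell^2)\}.$$

*Consequently, $\max_{j\in J}\pm\langle W_j,w\rangle=\sqrt{2\log|J|}+o_P(\ell)$.*

*(ii) Let $n\le Cd$ and fix $\eta\in(0,1)$. Let $u$ be independent of $W_{S^c}$, with $\|u\|_\infty=o_P(1)$ and $\|u\|\le(1-\eta)\lambda$ w.h.p. Then $u\in\operatorname{conv}\{W_j\}_{j\notin S}$ w.h.p.*

*Proof.* (i) Apply Lemma 1 with $u=\pm xw$. The upper tail bound is Chernoff's, and the lower bound is the second claim of the lemma. The statement on maxima follows from a union bound and conditional independence.

(ii) Condition on $u$. By Lemma 1, every half-space $\{z:\langle w,z-u\rangle>0\}$ has probability at least $\alpha=(k/p)^{1-\eta}$. If $u$ is outside the convex hull, one of these half-spaces contains none of the $m=p-s$ columns.

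These half-spaces have VC dimension $n$. By the $\epsilon$-net theorem [16], the event just described has probability at most $2(2m+1)^n2^{-\alpha m/2}$ once $\alpha m\ge8$. This tends to zero, since $\alpha m\ge kp^{c_0\eta}/2$ and $n\log(2m+1)\le Ck\log^2p$. $\square$

The next lemma supplies an inexact dual certificate, a device familiar from [17]. Define

$$\nu(h)=\|h_{S^c}\|_1+\sqrt{k/n}\,\|Xh\|,\qquad w_\gamma=\sqrt{1-\gamma^2}\,e+\gamma f\quad(0\le\gamma\le1).$$

**Lemma 3.** *Let $n\ge cd$.*

*(i) W.h.p., $\|h\|+\mu|\mathbf 1^\top h|\le C\nu(h)/\sqrt k$ for all $h\in\mathbb{R}^p$.*

*(ii) For non-random $\gamma$, which may depend on $p$, and all $h\in T$,*

$$\langle w_\gamma,Xh\rangle\le\big(\lambda-\gamma\sqrt{n/k}\big)\|h_{S^c}\|_1+o_P(\lambda)\,\nu(h).$$

*Proof.* (i) We use the following result [18]. If $A$ has $n$ independent isotropic rows of bounded sub-Gaussian norm, and $H$ is a symmetric subset of the unit ball with Gaussian width $\omega$, then

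$$\sup_{x\in H}\big|\|Ax\|-\sqrt n\|x\|\big|\le C(\omega+t)$$

with probability at least $1-e^{-t^2}$.

Let $\Sigma=I+\mu^2\mathbf 1\mathbf 1^\top$ and $\|h\|_\Sigma^2=\|h\|^2+\mu^2(\mathbf 1^\top h)^2$. Take $A=X\Sigma^{-1/2}$ and

$$H=\Sigma^{1/2}\{h:\|h\|_\Sigma\le1,\ \|h_{S^c}\|_1\le c_1\sqrt k\}.$$

Then $\omega\le\sqrt s+1+c_1\sqrt{2k\log(2p)}$. For small $c_1$, the supremum is at most $\sqrt n/2$ w.h.p. On this event, every $h$ satisfies $\|h\|_\Sigma\le\|h_{S^c}\|_1/(c_1\sqrt k)$ or $\|h\|_\Sigma\le2\|Xh\|/\sqrt n$.

(ii) Write $w=w_\gamma$ and $\Lambda=\gamma\sqrt{n/k}$. By (5), $\mu\langle\mathbf 1,w\rangle=-\Lambda+\mu\,O_P(1)$. Therefore

$$\langle w,Xh\rangle=\langle W^\top w-\Lambda\mathbf 1,h\rangle+O_P(1)\,\mu\mathbf 1^\top h.$$

For $j\in S$, the variable $\langle W_j,w\rangle$ has mean $\Lambda$ and bounded variance. So $\|W_S^\top w-\Lambda\mathbf 1\|=O_P(\sqrt k)$.

For $j\notin S$, fix $\eta>0$ and let $u_j=(\langle W_j,w\rangle-(1+\eta)\lambda)_+$. Since $x_+^2\le e^{\lambda x}$, Lemma 1 and (7) give, w.h.p.,

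$$\mathbf E\big[\|u\|^2\mid w\big]\le p\exp\{-(1+\eta)\lambda^2+(1+o_P(1))\lambda^2/2\}\le k.$$

As $h_{S^c}\succeq0$, it follows that

$$\langle w,Xh\rangle\le((1+\eta)\lambda-\Lambda)\|h_{S^c}\|_1+O_P(\sqrt k)\big(\|h\|+\mu|\mathbf 1^\top h|\big).$$

By (i), the last term is $O_P(1)\nu(h)$. The claim follows because $\lambda\to\infty$ and $\eta$ is arbitrary. $\square$

As in [1], we first drop the sign constraints on $S$. This gives the *relaxed problem*

$$\min_{h\in T}\|\varepsilon-Xh\|^2.\tag{8}$$

Its fit $q$ is the projection of $\varepsilon$ onto the polyhedral cone $\mathcal K=XT$. Its residual is $r=\varepsilon-q$.

**Lemma 4.** *If $\delta_0\le1$, then $\|q\|^2=(1+o_P(1))d$. If $\delta_0<1$, then moreover $\|r-r^*\|=o_P(\sqrt d)$, where*

$$r^*=\sqrt{n-d}\;w_{\sqrt\delta}=(1-\delta)\varepsilon+\sqrt{\delta(1-\delta)k}\;a.$$

*Proof.* **Step 1:** *Lower bound on $\|q\|$.* By (6),

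$$\|q\|\ge\frac{\langle\varepsilon,u-a\rangle}{\|u-a\|}\qquad\text{for }u\in\operatorname{conv}\{W_j\}_{j\notin S},\ u\ne a.$$

Let $\delta_0>0$. By Lemma 2(ii) we may take $u=\lambda(x_1e+x_2f)$, for fixed $x_1>0$ and $x_2$ with $x_1^2+x_2^2<1$. Since $a=\lambda\delta^{-1/2}f$, (7) yields

$$\frac{\|q\|}{\sqrt n}\ge\frac{x_1}{\{x_1^2+(\delta_0^{-1/2}-x_2)^2\}^{1/2}}-o_P(1).$$

The fraction on the right tends to $\sqrt{\delta_0}$ as $(x_1,x_2)\to(\sqrt{1-\delta_0},\sqrt{\delta_0})$. When $\delta_0=1$, take this limit along $x_2=1-x_1^2$.

Let $\delta_0=0$. Put $m=\lceil k\min(\delta^{-1/2},\ell)\rceil$, so that $m/k\to\infty$ and $m\log p=o(n)$. Fix $\eta>0$. By Lemma 2(i), w.h.p. at least $m$ indices $j\notin S$ satisfy $\langle W_j,\varepsilon\rangle>(1-\eta)\lambda\|\varepsilon\|$. Let $u$ be the average of $m$ such columns. Bernstein's inequality and a union bound over the at most $p^m$ choices give $\|u\|^2\le2n/m=o(n/k)$ w.h.p. Thus $\|u-a\|=(1+o_P(1))\sqrt{n/k}$, and $\|q\|\ge(1-\eta-o_P(1))\sqrt d$.

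**Step 2:** *Upper bound and direction.* For $\delta_0=1$, use $\|q\|\le\|\varepsilon\|$. For $\delta_0<1$, fix a small $\eta>0$ and put $\gamma=(1+\eta)\sqrt\delta$. Then $\gamma\sqrt{n/k}=(1+\eta)\lambda$, so Lemma 3(ii) gives $\langle w_\gamma,q\rangle\le o_P(\sqrt\delta)\|q\|$. Set

$$q_\eta=\varepsilon-\sqrt{n(1-\gamma^2)}\,w_\gamma=\gamma\sqrt n\big(\gamma e-\sqrt{1-\gamma^2}f\big).$$

Its norm is $(1+\eta+o_P(1))\sqrt d$, and

$$\|q\|^2=\langle\varepsilon,q\rangle\le\langle q_\eta,q\rangle+o_P(\sqrt d)\|q\|.$$

This proves $\|q\|\le(1+\eta+o_P(1))\sqrt d$. Combined with Step 1, it also gives

$$\|q-q_\eta\|^2\le\|q_\eta\|^2-\|q\|^2+o_P(d)\le(3\eta+o_P(1))d.$$

Finally, $\|q_\eta-q_0\|\le C\eta\sqrt d$ w.h.p., and $q_0=\varepsilon-r^*$. Let $\eta\to0$. $\square$

*Proof of Theorem 1.* If $\delta_0>1$, then $\|a\|^2=(1/\delta_0+o_P(1))\lambda^2$ and $\|a\|_\infty=O_P(\sqrt{\log(2n)/k})=o_P(1)$. So Lemma 2(ii) applies to $u=a$, and (6) gives $\widehat\tau(S)=0$.

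Let $\delta_0\le1$. For $h\in T$ with $\|h_{S^c}\|_1=1$, Lemma 3(ii) with $\gamma=1$ gives

$$(1+o_P(1))\|Xh\|\ge\sqrt{n/k}-\lambda-o_P(\lambda).$$

This is the lower bound. For the upper bound, use (6). If $\delta_0>0$, take $u=(1-\eta)\lambda f$ and let $\eta\to0$. If $\delta_0=0$, take for $u$ the average of all $W_j$ with $j\notin S$, whose norm is $O_P(\sqrt{n/p})=o_P(\|a\|)$. $\square$

*Proof of Theorem 2.* We use the tangent cone argument of [19]. Let $h=\widehat\beta-\beta^*\in T$. Since $\beta^*$ is feasible for (2),

$$\|Xh\|^2\le\langle\varepsilon,Xh\rangle\le\langle q,Xh\rangle.$$

Hence $\|Xh\|\le\|q\|$. Apply Lemma 4 if $\delta_0\le1$, and $\|q\|\le\|\varepsilon\|$ otherwise. $\square$

## 3 Support recovery from noisy observations

Define

$$n_\sigma=\frac{2\sigma^2(\sqrt{\log p}+\sqrt{\log s})^2}{(1-\rho)\beta_{\min}^2},\qquad n^*=d+n_\sigma,\qquad\sigma_n=\frac{\sigma}{\sqrt{(1-\rho)(n-d)}}\quad(n>d).$$

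Let $\widehat r=y-X\widehat\beta$, and let $\widehat K$ be the rank of the set of columns $X_j$ with $\langle X_j,\widehat r\rangle=0$. Neither depends on the choice of the solution. For fixed $0<\theta'<\theta$, put

$$\widehat t=\frac{\sqrt{2(1+\theta')(1-\rho)\log p}\;\|\widehat r\|+\sqrt\rho\;\mathbf 1^\top\widehat r}{(1-\rho)(n-\widehat K)}.\tag{9}$$

**Theorem 3.** *(i) Let $n\ge(1+\theta)n^*$. Then w.h.p. every NNLS solution satisfies $\widehat S(\widehat t)=S$. Moreover,*

$$\max_{j\notin S}\widehat\beta_j=\sigma_n\big(\sqrt{2\log p}-\lambda+o_P(\ell)\big),\qquad\max_{j\in S}\pm(\widehat\beta_j-\beta_j^*)=\sigma_n\big(\sqrt{2\log s}\mp\lambda+o_P(\ell)\big),$$

*and the bound of Theorem 2 holds with equality.*

*(ii) Let $\beta^*$ be constant on $S$, and let $n\le(1-\theta)n^*$. Assume that $k/s\to1$, as is the case for every fixed $\rho$, or that $|n/d-1|\ge\theta$. Then w.h.p. some NNLS solution does not separate. If $n\ge(1+\theta)d$, then w.h.p. none does.*

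**Remark.** On these designs NNLS is biased. Its extreme coordinates are those of soft thresholding at level $\lambda\sigma_n$. The same shift acts on the largest false positive and on the true coefficients, so it cancels from the gap between them. Fitting the false positives costs $d$ degrees of freedom, which explains why $n^*$ is a sum.

The proof leaves out one column at a time, as in [20]. The difficulty is that the active set moves when the column is put back. We deal with this by viewing the returning column as a shift of the Gaussian noise. The shift changes probabilities only by a power of $p$, whereas the relevant exceptional events are exponentially rare in $n$.

Let $R_j(u)$ be the residual of projecting $u$ onto $\mathcal K_j=\{Xh:h\in T,\ h_j=0\}$, and put $r_j=R_j(\varepsilon)$. Both $R_j$ and $r_j$ are independent of $W_j$. Set

$$z_j=W_j-a\quad(j\notin S),\qquad z_j=\tfrac{k}{k-1}(W_j-a)\quad(j\in S).$$

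By (5), $X_j-z_j$ is a linear combination of the columns in $S\setminus\{j\}$. Therefore

$$\phi_j(x):=\tfrac12\|R_j(\varepsilon-xX_j)\|^2=\tfrac12\|R_j(\varepsilon-xz_j)\|^2.$$

This function is convex, with derivative $\phi_j'(x)=-\langle z_j,R_j(\varepsilon-xz_j)\rangle$. If $h$ solves (8), then $h_j$ minimizes $\phi_j$, over $\mathbb{R}$ for $j\in S$ and over $\mathbb{R}_+$ otherwise. In addition, $r=R_j(\varepsilon-h_jz_j)$.

We recall some facts on the residual map $R$ of a fixed polyhedral cone in $\mathbb{R}^n$. It is 1-Lipschitz. Off a finite union of hyperplanes, its Jacobian $P(u)$ is the orthogonal projection onto the span of the smallest face of the polar cone containing $R(u)$. With $\zeta=\mathbf E\|R(\varepsilon)\|^2$ and $0<\eta<1$,

$$\mathbf P\big(|\operatorname{tr}P(\varepsilon)-\zeta|>\eta n\big)+\mathbf P\big(|\|R(\varepsilon)\|^2-\zeta|>\eta n\big)\le Ce^{-c\eta^2n}.\tag{10}$$

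The first term is bounded by the concentration of conic intrinsic volumes [21, Proposition 4.3 and Corollary 4.10]. The second is bounded by Gaussian concentration.

**Lemma 5.** *Let $n\ge cd$, fix $A>0$, and put $x_0=A\ell/\sqrt n$. Then*

$$\max_j\sup_{|x|\le x_0}\big|\phi_j'(x)+\langle z_j,r_j\rangle-x\|r_j\|^2\big|=o_P(\ell\sqrt n).$$

*Proof.* Fix $\eta\in(0,1)$, and let $P_j,\zeta_j$ belong to $R_j$. Since $\log p=o(n)$ and $k\to\infty$, the event

$$G=\{\|W_j\|\le2\sqrt n\ \text{ and }\ \|z_j-W_j\|\le\eta\sqrt n\ \text{ for all }j\}$$

holds w.h.p. It depends on $X$ only. Almost surely, $\phi_j'$ is Lipschitz and $\phi_j''(x)=z_j^\top P_j(\varepsilon-xz_j)z_j$ for almost all $x$. Define the random set

$$B_j=\{u:|W_j^\top P_j(u)W_j-\zeta_j|>2\eta n\}.$$

For a fixed orthogonal projection $P$, the Hanson–Wright inequality [22] gives $\mathbf P(|W_j^\top PW_j-\operatorname{tr}P|>\eta n)\le2e^{-c\eta^2n}$. As $P_j(\varepsilon)$ is independent of $W_j$, this and (10) imply $\mathbf P(\varepsilon\in B_j)\le Ce^{-c\eta^2n}$.

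Now condition on $X$. The Gaussian likelihood ratio and the Cauchy–Schwarz inequality give

$$\mathbf P(\varepsilon-xz_j\in B_j\mid X)\le\mathbf P(\varepsilon\in B_j\mid X)^{1/2}\,e^{x^2\|z_j\|^2/2}.$$

On $G$ we have $\|z_j\|\le3\sqrt n$, so for $|x|\le x_0$ the last factor is at most $p^{5A^2}$. By Jensen's inequality,

$$\mathbf P(G,\ \varepsilon-xz_j\in B_j)\le Cp^{5A^2}e^{-c\eta^2n/2},$$

which is smaller than any negative power of $p$ for large $p$.

Integrate over $x$, sum over $j$ and apply Markov's inequality. W.h.p., for every $j$, the set $\{|x|\le x_0:\varepsilon-xz_j\in B_j\}$ has measure at most $\eta x_0$. On $G$, we have $|\phi_j''-\zeta_j|\le9n$ on this set and $|\phi_j''-\zeta_j|\le7\eta n$ off it. Thus

$$|\phi_j'(x)-\phi_j'(0)-x\zeta_j|\le16\eta nx_0\qquad\text{for }|x|\le x_0.$$

By (10), $\max_j|\zeta_j-\|r_j\|^2|\le\eta n$ w.h.p. Since $\eta$ is arbitrary, the lemma follows. $\square$

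*Proof of Theorem 3.* In Steps 1 and 2 we assume $\delta_0<1$, and $h$ is any solution of (8).

**Step 1:** *All coordinates of $h$ are small.* Since $\mathcal K_j\subseteq\mathcal K$, we have $\|r_j\|\ge\|r\|$ and $\|\varepsilon-r_j\|\le\|q\|$. Hoeffding's inequality gives $|\langle W_j,r_j\rangle|\le C\ell\|r_j\|$ for all $j$ w.h.p. Also,

$$|\langle a,r_j\rangle|\le|\langle a,\varepsilon\rangle|+\|a\|\|q\|.$$

By (7) and Lemma 4, there is thus a constant $C_1$ such that w.h.p., for all $j$,

$$|\langle z_j,r_j\rangle|\le C_1\ell\sqrt n,\qquad\|r_j\|^2\ge(1-\delta_0)n/2.$$

Apply Lemma 5 with $A=4C_1/(1-\delta_0)$. It shows that $\phi_j'(-x_0)<0<\phi_j'(x_0)$, so $|h_j|<x_0$ by convexity. Hence $\|r-r_j\|\le x_0\|z_j\|=O_P(\ell)=o_P(\sqrt d)$. With Lemma 4 we obtain

$$\|r_j-r^*\|=o_P(\sqrt d),\qquad\|r_j\|^2=n-d+o_P(n).\tag{11}$$

For $j\in S$ we have $\phi_j'(h_j)=0$. For $j\notin S$, either $\phi_j'(h_j)=0$, or $h_j=0$ and $\langle z_j,r_j\rangle\le0$. A second use of Lemma 5 therefore gives

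$$(n-d)h_j=\begin{cases}\langle z_j,r_j\rangle+o_P(\ell\sqrt n),&j\in S,\\ \langle z_j,r_j\rangle_++o_P(\ell\sqrt n),&j\notin S.\end{cases}\tag{12}$$

**Step 2:** *The extreme coordinates.* By (7), $\langle a,r^*\rangle=(\lambda+o_P(\ell))\sqrt{n-d}$. Because $\|a\|\sqrt d=O_P(\ell\sqrt n)$, Lemma 4 and (11) show that

$$\text{both }\langle a,r\rangle\text{ and }\langle a,r_j\rangle\text{ equal }(\lambda+o_P(\ell))\sqrt{n-d}.\tag{13}$$

To treat $\langle W_j,r_j\rangle$, split $S$ into at most $1+\log k$ blocks of size at most $\lceil k/\log k\rceil$. For a block $J$, put

$$r^J=r^*-\sqrt{\delta(1-\delta)/k}\;W_J\mathbf 1.$$

Regard $S^c$ as a further block, with $r^{S^c}=r^*$. In each case $r^J$ is independent of $W_J$.

W.h.p., $\|W_J\mathbf 1\|^2\le2n|J|$ for all blocks in $S$. So, uniformly over blocks,

$$\|r^J-r^*\|=o_P(\sqrt d),\qquad\|r^J\|^2=n-d+o_P(n),\qquad\|r^J\|_\infty=O_P(\sqrt{\log n}).$$

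For $j\in J$, let $\xi_j=\langle W_j,r^J\rangle/\|r^J\|$. The vector $r_j-r^J$ is independent of $W_j$. By Hoeffding's inequality and (11), $\langle W_j,r_j-r^J\rangle=o_P(\ell\sqrt n)$. Inserting this and (13) into (12), we find

$$\sqrt{n-d}\;h_j=\begin{cases}\xi_j-\lambda+o_P(\ell),&j\in S,\\(\xi_j-\lambda)_++o_P(\ell),&j\notin S.\end{cases}$$

Lemma 2(i) gives $\max_{j\notin S}\xi_j=\sqrt{2\log p}+o_P(\ell)$. It also gives $\max_{j\in S}\pm\xi_j=\sqrt{2\log s}+o_P(\ell)$. Here the upper bound is a union bound over $S$, and the lower bound comes from the largest block, whose size is at least $s/(1+\log k)$. Altogether,

$$\sqrt{n-d}\,\max_{j\notin S}h_j=\sqrt{2\log p}-\lambda+o_P(\ell),\qquad\sqrt{n-d}\,\max_{j\in S}\pm h_j=\sqrt{2\log s}\mp\lambda+o_P(\ell).\tag{14}$$

**Step 3:** *Part (i).* The assumption implies $\delta_0<1$ and

$$\sqrt{n-d}\,\beta_{\min}\ge\sqrt{1+\theta}\,\big(\sqrt{2\log p}+\sqrt{2\log s}\big).$$

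By (14), w.h.p. every solution $h$ of (8) satisfies

$$\sqrt{n-d}\,\min_{j\in S}(\beta_j^*+h_j)\ge\sqrt{2(1+\theta)\log p}-\lambda-o_P(\ell)>0.\tag{15}$$

So $\beta^*+h$ is feasible for (2). It follows that the NNLS solutions are exactly the vectors $\beta^*+h$, and that $\widehat r=r$. The expansions are now (14), and equality in Theorem 2 follows from Lemma 4.

It remains to locate $\widehat t$. The face $\mathcal K\cap r^\perp$ has dimension $\widehat K$. The smallest face of the polar cone containing $r$ is conjugate to it and has dimension $n-\widehat K$. By (10), $n-\widehat K=\|r\|^2+o_P(n)=n-d+o_P(n)$. From $X_S^\top r=0$ and (5) we get $\mu\mathbf 1^\top r=-\langle a,r\rangle$. In our normalization, (9) and (13) therefore give

$$\widehat t=\frac{\sqrt{2(1+\theta')\log p}\,\|r\|+\mu\mathbf 1^\top r}{n-\widehat K}=\frac{\sqrt{2(1+\theta')\log p}-\lambda+o_P(\ell)}{\sqrt{n-d}}.$$

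Since $0<\theta'<\theta$, comparison with (14) and (15) yields $\widehat S(\widehat t)=S$ w.h.p.

**Step 4:** *Part (ii).* Write $b=\beta_{\min}$. A separating solution is positive on $S$. For such a solution, $h=\widehat\beta-\beta^*$ is a local minimizer of (8), hence a global one.

*Case $\delta_0<1$.* Here $\sqrt{n-d}\,b\le\sqrt{1-\theta}\,(\sqrt{2\log p}+\sqrt{2\log s})$. By (14), w.h.p. every solution of (8) has $b+\min_Sh_j<\max_{S^c}h_j$. So no NNLS solution separates.

*Case $\delta_0>1$.* The proof of Theorem 1 provides, w.h.p., an $h\in T$ with $Xh=0$ and $h_S=-\mathbf 1/k$. If $\widehat\beta$ solves (2), so does $\widehat\beta+k(\min_S\widehat\beta_j)h$. This solution vanishes at an index in $S$.

*Case $\delta_0=1$.* By assumption $k/s\to1$, that is, $\mu^2k\to\infty$. Also $n_\sigma\ge cn$, so $b\le C/\sqrt k$. Suppose that a solution separates. Then $Xh=q$ and $h_S\succ-b\mathbf 1$. By Lemma 3(i),

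$$\|h_{S^c}\|_1\le|\mathbf 1^\top h|+sb\le o(1)\nu(h)+C\sqrt k.$$

As $\|q\|\le2\sqrt n$ w.h.p., this gives $\nu(h)\le C_2\sqrt k$ for a constant $C_2$.

Fix $\gamma\in(0,1)$ with $\sqrt{1-\gamma^2}>C_2(1-\gamma)$. By Lemma 3(ii),

$$\langle w_\gamma,q\rangle\le(C_2(1-\gamma)+o_P(1))\sqrt n.$$

But Lemma 4 gives $\|\varepsilon-q\|=o_P(\sqrt n)$, so $\langle w_\gamma,q\rangle=(\sqrt{1-\gamma^2}+o_P(1))\sqrt n$. The two statements are incompatible w.h.p. $\square$

The term $n_\sigma$ is the exact recovery boundary of the Gaussian sequence model [23]. An exchange argument in the style of [24] shows that it cannot be avoided for the designs (3) either.

**Proposition 1.** *Let $S$ be uniform among the sets of size $s$, independently of $(X,\varepsilon)$, and let $\beta^*$ equal $b$ on $S$. If $n_\sigma\ge d$ and $n\le(1-\theta)n_\sigma$, then every estimator $\widetilde S$ has $\mathbf P(\widetilde S=S)\to0$, even if it knows $s$, $b$ and $\sigma$.*

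*Proof.* Additional observations can be ignored, so we may take $n=\lfloor(1-\theta)n_\sigma\rfloor\ge cd$. The Bayes rule minimizes $\|y-bX_J\mathbf 1\|^2$ over $|J|=s$. It suffices to show that $S$ is w.h.p. not a minimizer.

Choose $i\in S$ to minimize $\langle W_i,\varepsilon\rangle$ and $j\notin S$ to maximize $\langle W_j,\varepsilon\rangle$. Bernstein's inequality gives $\|W_i-W_j\|^2=(2+o_P(1))n$ uniformly over pairs. By Lemma 2(i), exchanging $i$ for $j$ changes the objective by

$$2b\langle\varepsilon,W_i-W_j\rangle+b^2\|W_i-W_j\|^2=2b\sqrt n\,\big(b\sqrt n-\sqrt{2\log p}-\sqrt{2\log s}+o_P(\ell)\big).$$

This is negative w.h.p. $\square$

In particular, thresholded NNLS has the optimal sample size to first order whenever $d=o(n_\sigma)$. For $\mathrm{Ens}_+$, this is the regime $s\beta_{\min}^2/\sigma^2\to0$.

**Example 1: Entries in the unit interval.** Undoing the scaling in (3) replaces $(1-\rho)\beta_{\min}^2$ by $v\beta_{\min}^2$, where $v$ is the variance of an entry. This gives the formula in the abstract. Among fixed distributions on $[0,1]$, the fair coin is therefore best. The uniform distribution used in the experiments of [1] has the same first term and three times the second. Bernoulli entries with success probabilities $0.01$ and $0.99$ have the same first-order threshold, although their correlations $\rho$ are $0.01$ and $0.99$.

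**Example 2: A vanishing mean.** Keep the law of $W$ fixed and let $\rho=p^{-\vartheta}$ with $0<\vartheta<1$. If $p^\vartheta\ll s\le p^{1-c_0}$, then $d\sim2s\log(p/s)$, and the small mean costs nothing to first order. If $s\ll p^\vartheta$, then $d\sim2(1-\vartheta)p^\vartheta\log p$, regardless of $s$. In both cases, $o(p)$ observations suffice for strong signals.

## 4 Conclusion

For the designs of $\mathrm{Ens}_+$ and $\log p\le s\le p^{1-c}$, thresholded NNLS needs the sum of two sample sizes: the one for noiseless recovery and the one for an orthogonal design with the same signal-to-noise ratio. The mean only has to be large compared with $s^{-1/2}$ standard deviations. The one remaining choice, that of the threshold, can be made from the residual and the correlation $\rho$.

Several cases are not covered. The results are first-order asymptotics and exclude $s$ proportional to $p$. Lemma 5 relies on Gaussian noise. The standardized law of the entries is fixed, which excludes increasingly sparse 0/1 designs. Finally, when $k/s$ does not tend to one, the converse in Theorem 3 leaves out the window $n\sim d$.
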